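# The Exact Total Variation Error of the Predictive Distributions Computed by Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**—A particle filter approximates the predictive distribution of the next observation by a mixture with one component per particle. Elvira, Míguez and Djurić bounded the error of this mixture under smoothness and tail assumptions, and used the bound to justify an online choice of the number of particles $M$. We determine the error itself. Assuming only that the likelihoods of the past observations are positive and bounded, we give a formula for the mean total variation error at a fixed time that is exact up to $o(M^{-1/2})$, however slowly the error decays. We also obtain matching upper and lower bounds, a necessary and sufficient condition for the rate $M^{-1/2}$, and an almost sure bound with the optimal constant. The proofs rest on a coupling of the bootstrap filter with independent branching processes, whose error is $o(M^{-1/2})$ in every separable Banach space. We apply the results to filters that adapt $M$ online and to heavy-tailed models.

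**Index Terms**—Particle filtering, predictive distribution, total variation, exact asymptotics, branching processes, adaptive complexity.

## I. Introduction

### A. Background

Particle filters [1], [2] approximate the conditional law of a hidden state by $M$ interacting samples. Passing these samples through the observation density yields an approximation $\mu_t^M$ of the law $\mu_t$ of the next observation. Since this forecast can be checked against data, it can be used to monitor the filter.

Elvira, Míguez and Djurić [3] built an adaptive algorithm on this idea. Their main theorem, in the uniform form that its proof establishes [3, Theorem 1 and Lemma 6], gives
$$\sup_{\|h\|_\infty\le1}\Big|\int h\,d\mu_t^M-\int h\,d\mu_t\Big|\le \frac{W_t^\epsilon}{M^{(1/2-\epsilon)\wedge\eta}},\tag{1}$$
where $W_t^\epsilon$ is almost surely (a.s.) finite. The observation densities must be positive and bounded, with bounded derivatives up to the dimension of the observations. The tails of $\mu_t$ must obey a polynomial bound, which determines $\eta$. No lower bound is given. The sequel [4] studies time-varying sample sizes for a single test function, under mixing assumptions.

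Other uniform results for particle filters concern different objects. Del Moral and Ledoux [5] treat classes of functions that satisfy entropy conditions. Crisan and Míguez [6] give upper bounds for kernel estimates of the filtering density. Del Moral and Gerber [7] control the Kolmogorov distance along whole trajectories.

Sharper results exist for i.i.d. samples and additive noise, which corresponds to $t=1$. For Gaussian noise, the rate $M^{-1/2}$ was proved in [8] for sub-Gaussian laws, and Goldfeld and Kato [9] found the necessary and sufficient condition for it. Upper bounds for bounded noise densities appear in [10], and two-sided estimates for discrete laws in [11]. These works do not involve resampling.

Finally, filters with Poisson offspring are studied in [12], [13]. Kouritzin [14] transfers limit theorems to branching filters by coupling them with an independent system. We follow the same strategy, but for the bootstrap filter with its fixed population, and in norms for which a central limit theorem may fail.

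### B. Contributions

We replace (1) by an asymptotic equality. We drop the differentiability and tail assumptions, and the observation density at time $t$ may be arbitrary. The mean error equals an explicit quantity $b_t(M)$ up to $o(M^{-1/2})$. The realized error stays within $O(\sqrt{\log M/M})$ of $b_t(M)$, and we identify the best constant in this bound.

In particular, the criterion of [9] extends to the particle filter with any observation density. When the criterion fails, our formula still gives the leading constant, and an example shows that resampling changes this constant. The almost sure bound also extends to filters that choose their number of particles from their own output, a case not covered by (1).

Throughout, the time $t$ and the past observations are fixed, as in (1), and resampling is multinomial. We do not claim uniformity in time.

### C. Organization of the paper

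Section II sets up the model and the algorithm, and Section III states the main results. Section IV treats adaptive sample sizes and rank statistics. Section V contains examples and Section VI concludes. The longer proofs are in the appendices.

## II. Particle filtering

### A. State space models and stochastic filtering

Let $(X_s)_{s\ge0}$ be a Markov chain on a Borel set $\mathcal X\subseteq\mathbb R^{d_x}$, with arbitrary transition kernels $\tau_s(dx'|x)$. Given the chain, the observations $Y_s\in\mathbb R^d$ are independent, and $Y_s$ has the jointly measurable density $g_s(\cdot,X_s)$. We write $g_s^y=g_s(y,\cdot)$ and $(f,\alpha)=\int f\,d\alpha$.

Fix $t\ge1$ and $y_{1:t-1}$. For $s\le t$, let $\xi_s$ be the law of $X_s$ given $Y_{1:s-1}=y_{1:s-1}$. The predictive distribution of $Y_t$ is $\mu_t(dy)=p_t(y)dy$, where $p_t(y)=(g_t^y,\xi_t)$.

### B. The standard particle filter

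**Algorithm 1** (Bootstrap particle filter, BPF).

1. *Initialization.* Draw $x_1^{(1)},\dots,x_1^{(M)}$ independently from $\xi_1$.
2. *Recursive step.* Given the past, draw $x_{s+1}^{(1)},\dots,x_{s+1}^{(M)}$ independently from
$$\sum_{m} w_s^{(m)}\tau_{s+1}(\cdot\,|x_s^{(m)}),\qquad w_s^{(m)}\propto g_s^{y_s}(x_s^{(m)}).\tag{2}$$

Let $\xi_s^M$ be the empirical measure of the particles at time $s$. The approximation of $\mu_t$ is $\mu_t^M(dy)=p_t^M(y)dy$, where $p_t^M(y)=(g_t^y,\xi_t^M)$. We study
$$\Delta_t^M:=\int|p_t^M(y)-p_t(y)|\,dy=\sup_{\|h\|_\infty\le1}\big|(h,\mu_t^M)-(h,\mu_t)\big|.$$
In almost sure statements, the filters for different $M$ may depend on each other in any way unless we say otherwise.

## III. An exact asymptotic convergence result

We use the following notation.

- For $s<t$, let $G_s=g_s^{y_s}/(g_s^{y_s},\xi_s)$ and $Q_sf(x)=G_s(x)\int f(x')\tau_{s+1}(dx'|x)$. Let $Q_{s,t}=Q_s\cdots Q_{t-1}$, with $Q_{t,t}$ the identity. Then $(Q_{s,t}f,\xi_s)=(f,\xi_t)$.

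- Let $V(f)=\sum_{s=1}^t((Q_{s,t}f)^2,\xi_s)$ and $\Lambda_t=\sum_{s=1}^t\|Q_{s,t}1\|_\infty$. For centered $f$, $V(f)$ is the usual asymptotic variance [2]. Since $(Q_{s,t}f)^2\le Q_{s,t}1\cdot Q_{s,t}(f^2)$,
$$(f^2,\xi_t)\le V(f)\le\Lambda_t\,(f^2,\xi_t).\tag{3}$$

- Let $\bar g^y=g_t^y-p_t(y)$ and $\sigma_t^2(y)=((\bar g^y)^2,\xi_t)$. For bounded $h$, let $f_h(x)=\int h(y)\bar g^y(x)dy$. Set
$$v_t^2=\sup_{\|h\|_\infty\le1}V(f_h)\le\Lambda_t,\qquad \ell_M=\sqrt{2\log M/M}.$$

- For $f\in L^1(\xi_t)$ and real $n>0$, let
$$\rho_n(f)=\inf_{f=f_1+f_2}\Big\{(|f_1|,\xi_t)+\sqrt{(f_2^2,\xi_t)/n}\Big\},\qquad r_t(n)=\int\rho_n(\bar g^y)\,dy.$$

- Define functions on $\mathcal X$ by the backward recursion
$$\psi_t^{u,y}=e^{iu\bar g^y}-1,\qquad \psi_s^{u,y}=\exp\big(Q_s\psi_{s+1}^{u,y}\big)-1,\tag{4}$$
and set
$$b_t(M)=\frac{2}{\pi M}\int_{\mathbb R^d}\int_0^\infty\frac{1-\operatorname{Re}\exp\{M(\psi_1^{u,y},\xi_1)\}}{u^2}\,du\,dy.\tag{5}$$

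There are two assumptions. The second is used only to show that a constant is attained.

- **($\mathfrak B$)** For each $s<t$, the function $g_s^{y_s}$ is positive and bounded.
- **($\mathfrak V$)** $\sigma_t(y)<\infty$ for almost every $y$.

**Remark 1.** Both follow from assumption ($\mathfrak L$) of [3] alone. Assumption ($\mathfrak B$) places no restriction on $g_t$.

**Theorem 1.** *Assume ($\mathfrak B$).*

*(a) As $M\to\infty$,*
$$E[\Delta_t^M]=b_t(M)+o(M^{-1/2}).$$
*Unless $\sigma_t=0$ almost everywhere, $E[\Delta_t^M]/b_t(M)\to1$.*

*(b) We have $r_t(M)\to0$ and, for every $M\ge1$,*
$$\frac{r_t(M)}{28\Lambda_t}\le b_t(M)\le2\sqrt{\Lambda_t}\;r_t(M).$$

*(c) There are constants $c,C>0$ such that, for all $M\ge1$ and $u>0$,*
$$P\big(|\Delta_t^M-b_t(M)|>u\big)\le Ce^{-cMu^2}.$$
*In particular, $\Delta_t^M\to0$ a.s.*

*(d) Almost surely,*
$$\limsup_{M\to\infty}\frac{|\Delta_t^M-b_t(M)|}{\ell_M}\le v_t.$$
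*Equality holds a.s. if ($\mathfrak V$) holds and the filters for different $M$ are independent.*

**Corollary 1.** *Under ($\mathfrak B$),*
$$\lim_{M\to\infty}\sqrt M\,E[\Delta_t^M]=\sqrt{2/\pi}\int\sqrt{V(\bar g^y)}\,dy\in[0,\infty].$$
*The limit is finite if and only if $\int\sigma_t(y)dy<\infty$. In that case $\limsup_M\Delta_t^M/\ell_M\le v_t$ a.s., with equality for independent runs.*

**Remark 2.** In the format of (1), Theorem 1 gives an a.s. finite $W_t$ such that
$$|(h,\mu_t^M)-(h,\mu_t)|\le\|h\|_\infty\big(b_t(M)+W_t\ell_M\big)$$
for all bounded $h$ and all $M\ge2$. By parts (a) and (d), neither term can be improved in general. The normalization $\ell_M$ is the one known for i.i.d. triangular arrays [15].

Formula (5) comes from a branching process. Its first generation is a Poisson process with intensity $M\xi_1$. An individual of generation $s$ located at $x$ has a Poisson number of children with mean $G_s(x)$, placed independently according to $\tau_{s+1}(\cdot|x)$. Let $Z^M$ be the counting measure of generation $t$. Families do not interact, so $Z^M$ is distributed as a sum of $M$ independent copies of $Z^1$.

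**Theorem 2.** *Assume ($\mathfrak B$). The BPF and $Z^M$ can be coupled so that the following holds. Let $\Phi$ be a bounded measurable map from $\mathcal X$ to a separable Banach space, with $(\Phi,\xi_t)=0$, and let*
$$R^M=\big\|(\Phi,\xi_t^M)-M^{-1}(\Phi,Z^M)\big\|.$$
*Then $E[R^M]=o(M^{-1/2})$, and $P(R^M>\epsilon\ell_M)=O(M^{-2})$ for every $\epsilon>0$.*

These three results are proved in Appendix A.

## IV. Online selection of the number of particles

### A. Algorithms with an adaptive number of particles

Fix $\kappa\ge1$. A *schedule* is a vector of integers $\mathbf M=(M_1,\dots,M_t)$ with $M\le M_s\le\kappa M$. The corresponding BPF draws $M_s$ particles at time $s$, and we still denote its error by $\Delta_t^M$. We define $b_t(\mathbf M)$ by making three changes in (4)–(5): $Q_s$ becomes $(M_{s+1}/M_s)Q_s$, the $M$ in the exponent becomes $M_1$, and the $M$ in the prefactor becomes $M_t$.

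An *adaptive rule* chooses each $M_s\in[M,\kappa M]$ from everything generated before the particles of time $s$ are drawn, including auxiliary simulations. The doubling and halving rule of [3] is of this kind, with $\kappa=4^t$.

**Theorem 3.** *Assume ($\mathfrak B$). There are constants $c,C>0$ such that, for any adaptive rules, the realized schedule $\mathbf M$ satisfies $c\,r_t(M)\le b_t(\mathbf M)\le C\,r_t(M)$ and*
$$\limsup_{M\to\infty}\frac{|\Delta_t^M-b_t(\mathbf M)|}{\ell_M}\le C\quad\text{a.s.}$$

The proof is in Appendix B.

### B. Rank statistics

Let $d=1$. The method of [3] draws $K$ fictitious observations from $\mu_t^M$ and counts how many fall below $Y_t\sim\mu_t$. Let $\mathbb Q_{K,M,t}$ be the probability mass function of this count, given the particles. Theorem 2 of [3] shows that it tends to the uniform law. The next result makes Theorem 1 an exact description of that convergence, uniformly in $K$.

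**Proposition 1.** *If $g_t>0$ on $\mathbb R\times\mathcal X$, then*
$$\sup_{K\ge1}\sum_{n=0}^K\Big|\mathbb Q_{K,M,t}(n)-\frac1{K+1}\Big|=\Delta_t^M.$$

*Proof.* Let $H$ be the distribution function of $\mu_t^M$, and let $\beta_n(z)=\binom Knz^n(1-z)^{K-n}$. As in [3], $\mathbb Q_{K,M,t}(n)=(\beta_n\circ H,\mu_t)$ and $(\beta_n\circ H,\mu_t^M)=1/(K+1)$. The sum therefore equals
$$\max_{|e_n|\le1}\Big(\sum_ne_n\,\beta_n\circ H,\ \mu_t-\mu_t^M\Big),$$
which is at most $\Delta_t^M$.

Now take $e_n=h(n/K)$, with $h:[0,1]\to[-1,1]$ continuous. By Bernstein's approximation theorem, the supremum over $K$ is at least $(h\circ H,\mu_t-\mu_t^M)$. Since $H$ is a homeomorphism from $\mathbb R$ onto $(0,1)$, the functions $h\circ H$ include all compactly supported continuous functions bounded by 1. The supremum over these is $\Delta_t^M$. ∎

## V. Examples

### A. Polynomial tails

For $\alpha>0$, let
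$$e_\alpha(M)=\begin{cases}M^{-1/2},&\alpha>d,\\ M^{-1/2}\log M,&\alpha=d,\\ M^{-\alpha/(\alpha+d)},&\alpha<d.\end{cases}$$

**Corollary 2.** *Assume ($\mathfrak B$), $\|g_t\|_\infty<\infty$ and $\mu_t(|y|>R)=O(R^{-\alpha})$. Then $E[\Delta_t^M]=O(e_\alpha(M))$, and $\Delta_t^M=O(e_\alpha(M)+\ell_M)$ a.s.*

*Suppose moreover that $Y_t$ is $X_t$ plus standard Gaussian noise, and that $\xi_t$ has a density between two positive multiples of $(1+|x|)^{-d-\alpha}$. Then $E[\Delta_t^M]\asymp e_\alpha(M)$. If $\alpha\le d$, then also $\Delta_t^M/b_t(M)\to1$ a.s.*

The proof is in Appendix C. The density condition holds when $X_t$ is a bounded function of $X_{t-1}$ plus Student noise with $\alpha$ degrees of freedom.

For comparison, the proof of (1) uses cubes of side $M^{\beta/(dp)}$ with $\beta<1$ and $p\ge4$. For this model it gives $\eta<\alpha/(4d)$. When $\alpha\le d$, the true exponent is more than twice as large.

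### B. Heavy-tailed observation noise

Let $Y_t=\mathsf f(X_t)+U_t$, where $U_t$ has a Student density $k$ with any number $\beta>0$ of degrees of freedom. Then $k(y-z)\le C(1+|z|)^{d+\beta}k(y)$. If $(|\mathsf f|^{2(d+\beta)},\xi_t)<\infty$, it follows that $\sigma_t\le Ck$. Corollary 1 then gives the rate $M^{-1/2}$, however heavy the tails of $\mu_t$ are.

### C. The effect of resampling

Let the state be constant in time, with values in $\{1,2,\dots\}$ and law $q_j=c_0j^{-1-\alpha}$, where $0<\alpha<1$. Let $G_s\equiv1$ for $s<t$, and let $Y_t$ be uniform on $[X_t,X_t+1)$.

Let $N_t(\lambda)$ be the size of generation $t$ in a Galton–Watson process with Poisson(1) offspring and a Poisson($\lambda$) first generation. Put $m_t(\lambda)=E|N_t(\lambda)-\lambda|$. By Lemma 5 below,
$$b_t(M)=\frac1M\sum_jE\big|Z^M(\{j\})-q_jZ^M(\mathcal X)\big|=\frac1M\sum_jm_t(Mq_j)+O(M^{-1/2}).$$
The function $m_t$ is continuous and at most $2\lambda\wedge\sqrt{t\lambda}$. Dominated convergence of the Riemann sums gives
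$$M^{\alpha/(1+\alpha)}E[\Delta_t^M]\to\int_0^\infty m_t(c_0z^{-1-\alpha})\,dz.$$
The martingale $N_t(\lambda)$ crosses the level $\lambda$ with positive probability at every step, so this constant increases strictly with $t$. Its value at $t=1$ is the constant for i.i.d. sampling. Thus resampling can affect the leading term even when the error is much larger than $M^{-1/2}$.

## VI. Conclusions

With positive and bounded past likelihoods, the predictive distribution computed by the BPF converges in total variation for every observation density. The order of the mean error is $r_t(M)$, which depends only on $\xi_t$ and $g_t$. The earlier steps of the filter enter the leading constant through the recursion (4). Other resampling schemes, and horizons that grow with $M$, would require further arguments.

## Appendix A. Proof of Theorems 1 and 2

We assume ($\mathfrak B$) and work with a deterministic schedule, so that the lemmas also serve in Appendix B. Algorithm 1 is the case $\kappa=1$. Put
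$$M_0=M,\qquad a_s^*=M_s/M_{s-1}\in[1/\kappa,\kappa],\qquad A=\kappa+1.$$
Constants $c,C>0$ may depend on the model, $t$, $y_{1:t-1}$ and $\kappa$, but not on $M$ or the schedule. We begin with a standard estimate.

**Lemma 1.** *For $s\le t$, $\|f\|_\infty\le1$ and $u>0$, we have $P(|(f,\xi_s^M-\xi_s)|>u)\le Ce^{-cMu^2}$.*

*Proof.* Hoeffding's inequality controls the deviation of $(f,\xi_s^M)$ from its conditional mean given the past. For $s=1$ this mean is $(f,\xi_1)$. For $s>1$ it is $(Q_{s-1}f,\xi_{s-1}^M)/(G_{s-1},\xi_{s-1}^M)$, which has modulus at most 1. It therefore differs from $(f,\xi_s)$ by at most
$$|(Q_{s-1}f,\xi_{s-1}^M-\xi_{s-1})|+|(G_{s-1},\xi_{s-1}^M-\xi_{s-1})|.$$
Both test functions are bounded by $\|G_{s-1}\|_\infty$, and induction completes the proof. ∎

**The coupling.** We construct a random tree in which each individual other than the root has a *label* in $[0,\infty)$ and a position in $\mathcal X$.

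- The labels of the children of the root form a Poisson process of rate $M$. Their positions are i.i.d. from $\xi_1$.
- For an individual of generation $1\le s<t$ at position $x$, the labels of its children form a Poisson process of rate $G_s(x)$. Their positions are i.i.d. from $\tau_{s+1}(\cdot|x)$.

Given the generations up to $s$, the individuals of generation $s$ reproduce independently.

For $a\in[0,\infty)^t$, delete every individual of generation $s$ whose label exceeds $a_s$, together with its descendants. Let $Z_a$ be the counting measure of the remaining positions in generation $t$. It is nondecreasing in $a$. When $\kappa=1$, $Z_{a^*}$ is the measure $Z^M$.

The same tree contains the filter. Select the root. At step $s$, among the children of the individuals selected at step $s-1$, select the $M_s$ with the smallest labels. Let $\theta_s$ be the largest of these $M_s$ labels.

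**Lemma 2.** *The selected positions have the law of the BPF, and $M_t\xi_t^M=Z_\theta$. For $0<\delta\le1$,*
$$P(|\theta-a^*|_\infty>\delta)\le Ce^{-cM\delta^2}.\tag{6}$$

*Proof.* Let $\gamma_1=1$ and $\gamma_s=(G_{s-1},\xi_{s-1}^M)$ for $s>1$. Condition on the generations before $s$. By superposition, the labels of the children of the selected individuals form a Poisson process of rate $M_{s-1}\gamma_s$. Their positions, in the order of the labels, are i.i.d. from the mixture in (2), or from $\xi_1$ when $s=1$. This identifies the law. The identity $M_t\xi_t^M=Z_\theta$ holds by construction.

Moreover, $\theta_s=a_s^*(\Gamma_s/M_s)/\gamma_s$, where $\Gamma_s$ has the Gamma$(M_s,1)$ law. If $\Gamma_s/M_s$ and $\gamma_s$ are both within $\delta/(4\kappa)$ of 1, then $|\theta_s-a_s^*|\le\delta$. Chernoff's bound and Lemma 1 give (6). ∎

Now prune the tree at $(A,\dots,A)$. Call a remaining child of the root, together with its remaining descendants and all their labels and positions, a *family*. The families form a Poisson process $\Pi$ with intensity $M\nu$, where the finite measure $\nu$ does not depend on $M$. For $a\in[0,A]^t$, let $z_a(\omega)$ be the contribution of the family $\omega$ to $Z_a$. Then
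$$Z_a=\sum_{\omega\in\Pi}z_a(\omega),\qquad\int z_a\,d\nu=a_1\cdots a_t\,\xi_t.\tag{7}$$
Let $N(\omega)$ be the number of members of $\omega$ in generation $t$. It is dominated by a fixed generation of a Galton–Watson process with Poisson offspring, whose generating function is entire. Hence $\int e^{\lambda N}d\nu<\infty$ for every $\lambda$.

The next inequality is of a known type [16]. We prove it by Yurinskii's martingale argument [17].

**Lemma 3.** *Let $F$ map families measurably into a separable Banach space, with $D(F):=\int\|F\|^2e^{\|F\|}d\nu<\infty$. Let $S=\sum_{\omega\in\Pi}F(\omega)$. Then, for $x>0$,*
$$P\big(\big|\|S\|-E\|S\|\big|>x\big)\le2\exp\Big\{-\frac12\Big(\frac{x^2}{MD(F)}\wedge x\Big)\Big\}.$$

*Proof.* Split $\Pi$ into $n$ i.i.d. Poisson processes. Let $S_i$ and $T_i$ be the sums of $F$ and $\|F\|$ over the $i$th process, and let $\mathcal F_i$ be generated by the first $i$ processes. The martingale differences of $\|S\|$ are $d_i=U_i-E[U_i|\mathcal F_{i-1}]$, where
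$$U_i=E\big[\|S\|-\|S-S_i\|\ \big|\ \mathcal F_i\big],\qquad|U_i|\le T_i.$$
Let $\varphi(z)=e^z-1-z$ and $|\lambda|\le1$. Since $\log z\le z-1$, we have $\log E[e^{\lambda d_i}|\mathcal F_{i-1}]\le E\varphi(|\lambda|T_1)$. Therefore
$$\log Ee^{\lambda(\|S\|-E\|S\|)}\le n\Big[\exp\Big\{\frac Mn\int(e^{|\lambda|\|F\|}-1)d\nu\Big\}-1\Big]-M|\lambda|\int\|F\|d\nu.$$
As $n\to\infty$, the right side tends to $M\int\varphi(|\lambda|\|F\|)d\nu\le M\lambda^2D(F)/2$. Apply Chernoff's bound with $|\lambda|=1\wedge x/(MD(F))$. ∎

The filter and the branching process differ by about $\sqrt M$ individuals. The next lemma shows that the contributions of these individuals cancel to first order. Because $\theta$ depends on the whole tree, we compare $Z_\theta$ with deterministic prunings.

**Lemma 4.** *Let $\Phi$ be as in Theorem 2, with $\|\Phi\|\le1$, and let $R^M=\|(\Phi,Z_\theta-Z_{a^*})\|/M_t$.*

*(i) There is $C_1\ge1$ such that $P(R^M>C_1\delta)\le Ce^{-cM\delta^2}$ for $0<\delta\le1$.*

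*(ii) Fix $\epsilon>0$ and $L\ge1$. For all large $M$ and all $1\le u\le\log M$,*
$$P\big(R^M>\epsilon u/\sqrt M\big)\le Ce^{-cL^2u^2}+e^{-M^{1/5}},$$
*where $c$ and $C$ do not depend on $\epsilon$ or $L$.*

*Proof.* Let $a,a'\in[0,A]^t$ with $|a-a'|_\infty\le\delta$, and put $C_0=tA^{t-1}$. Monotonicity gives $|z_a-z_{a'}|\le z_{a\vee a'}-z_{a\wedge a'}$. By (7),
$$\int|z_a-z_{a'}|\,d\nu\le C_0\delta\,\xi_t.\tag{8}$$
The total mass $n(\omega)$ of $|z_a-z_{a'}|$ is at most $N(\omega)$. The Cauchy–Schwarz inequality gives
$$\int n^2e^n\,d\nu\le\Big(\int n\,d\nu\Big)^{1/2}\Big(\int N^3e^{2N}d\nu\Big)^{1/2}\le C\sqrt\delta.\tag{9}$$

Given $\zeta>0$, approximate $\Phi$ by a simple function and center it. This yields a finite sum $\Phi'=\sum_jf_je_j$ with $(\|\Phi-\Phi'\|,\xi_t)\le\zeta$, where the $e_j$ are vectors and the $f_j$ are bounded real functions with $(f_j,\xi_t)=0$. By (7) and (9), each $(f_j,Z_a-Z_{a'})$ has mean zero and variance at most $C\|f_j\|_\infty^2M\sqrt\delta$. Applying (8) to $\Phi-\Phi'$, we obtain
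$$E\|(\Phi,Z_a-Z_{a'})\|\le C_0\zeta M\delta+C_\zeta M^{1/2}\delta^{1/4},\tag{10}$$
where $C_\zeta$ depends on $\zeta$ and $\Phi$.

(i) Let $a^+=a^*+\delta$ and $a^-=(a^*-\delta)\vee0$, coordinatewise. If $|\theta-a^*|_\infty\le\delta$, then $MR^M\le(Z_{a^+}-Z_{a^-})(\mathcal X)$. The right side has mean at most $2C_0M\delta$. Apply Lemma 3 with $x=M\delta$, and then (6).

(ii) Let $\delta=Lu/\sqrt M$. For large $M$, the cube $a^*+[-\delta,\delta]^t$ lies in $[0,A]^t$. By (6), it contains $\theta$ except with probability $Ce^{-cL^2u^2}$. Divide it into $k^t$ equal cubes, with $k\ge2$. If $\theta$ lies in the small cube with lowest corner $a^-$ and highest corner $a^+$, then
$$MR^M\le\|(\Phi,Z_{a^-}-Z_{a^*})\|+(Z_{a^+}-Z_{a^-})(\mathcal X).\tag{11}$$
For each fixed small cube, (10) and (8) bound the means of the two terms by
$$C_0\zeta Lu\sqrt M+C_\zeta\delta^{1/4}\sqrt M\qquad\text{and}\qquad2C_0Lu\sqrt M/k.$$
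Choose $\zeta$ and $k$, independently of $M$ and $u$, so that both are at most $x=\epsilon u\sqrt M/4$ for large $M$. By Lemma 3 and (9), each term exceeds its mean by more than $x$ with probability at most $2\exp(-c_{\epsilon,L}M^{1/4})$. A union bound over the $2k^t$ terms completes the proof. ∎

**Proof of Theorem 2.** By scaling, assume $\|\Phi\|\le1$. Lemma 4(ii), with $u=\sqrt{2\log M}$ and $L$ large, gives the probability bound. With $u=1$ and $L\to\infty$, it gives $\sqrt MR^M\to0$ in probability.

Next, $R^M\le1+Z^M(\mathcal X)/M$, so $R^M$ has bounded fourth moments. Integrate Lemma 4(i) on $\{R^M\le C_1\}$ and use the Cauchy–Schwarz inequality on the complement. This gives $E[(R^M)^2]\le C/M$. Hence $\sqrt MR^M$ is uniformly integrable, and its mean tends to zero. ∎

From now on, $\|\cdot\|$ is the norm of $L^1(\mathbb R^d)$ and $\Phi(x)=g_t(\cdot,x)-p_t$. This map is measurable, centered and bounded by 2. Let $S^M=(\Phi,Z_{a^*})/M_t$. Then
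$$\big|\Delta_t^M-\|S^M\|\big|\le R^M.\tag{12}$$
Put $\Lambda=M_t\sum_{s=1}^t\|Q_{s,t}1\|_\infty/M_s$. We have $1\le\Lambda\le\kappa\Lambda_t$, and $\Lambda=\Lambda_t$ when $\kappa=1$. For i.i.d. sums, two-sided estimates like those in the next lemma go back to Klass [18].

**Lemma 5.** *We have $E\|S^M\|=b_t(\mathbf M)\le2$ and*
$$\frac{r_t(M_t)}{28\Lambda}\le b_t(\mathbf M)\le2\sqrt\Lambda\,r_t(M_t).$$

*Proof.* Write $Z=Z_{a^*}$ and $f=\bar g^y$, where $p_t(y)<\infty$. Use the exponential formula for Poisson processes, from generation $t$ backward. It shows that $1+\psi_s^{u,y}(x)$ is the characteristic function of the contribution to $(f,Z)$ of a retained individual of generation $s$ at $x$. Thus $Ee^{iu(f,Z)}=\exp\{M_1(\psi_1^{u,y},\xi_1)\}$. The classical identity
$$E|X|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}Ee^{iuX}}{u^2}\,du\tag{13}$$
and Tonelli's theorem give $E\|S^M\|=b_t(\mathbf M)$. This is at most 2 because $EZ(\mathcal X)=M_t$.

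*Variance.* Let $Z_{(s)}$ be generation $s$ of the tree pruned at $a^*$. Given the earlier generations, it is a Poisson process whose intensity has mean $M_s\xi_s$. For $q\in L^2(\xi_t)$, the variables $J_0=(q,\xi_t)$ and $J_s=(Q_{s,t}q,Z_{(s)})/M_s$ form a martingale, with
$$E(J_s-J_{s-1})^2=\frac{((Q_{s,t}q)^2,\xi_s)}{M_s}\le\frac{\|Q_{s,t}1\|_\infty(q^2,\xi_t)}{M_s}.\tag{14}$$

*Upper bound.* Let $f=f_1+f_2$. Since $(f,\xi_t)=0$, we may center the two parts separately. By (14),
$$E|(f,Z)|/M_t\le2(|f_1|,\xi_t)+\sqrt{\Lambda(f_2^2,\xi_t)/M_t}.$$
Take the infimum over decompositions and integrate over $y$.

*Lower bound.* Let $q=1-\cos(uf)$, and let $W$ be the conditional mean of $(q,Z)$ given the generations before $t$. The conditional characteristic function of $(f,Z)$ at $u$ has modulus $e^{-W}$. Put $m=EW=M_t(q,\xi_t)$. Since $q^2\le2q$, (14) gives $\operatorname{Var}W\le2(\Lambda-1)m$. When $m>0$, the Cauchy–Schwarz inequality gives
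$$1-\operatorname{Re}Ee^{iu(f,Z)}\ge E\frac W{1+W}\ge\frac{m^2}{E[W+W^2]}\ge\frac m{2\Lambda+m}.$$
The resulting bound is trivial when $m=0$. Let $n=M_t/(2\Lambda)$ and $\chi(u)=n(1-\cos(uf),\xi_t)$. By (13),
$$E|(f,Z)|\ge\frac1\pi\int_0^\infty\frac{1\wedge\chi(u)}{u^2}\,du.$$

Define
$$u_0=\inf\{u>0:\chi(u)\ge1\}\in(0,\infty],\qquad I=n\big(|f|\,(1\wedge u_0|f|),\xi_t\big).$$
Since $1-\cos w\ge\frac{11}{24}w^2$ on $[0,1]$, we have $\int_0^z(1-\cos w)w^{-2}dw\ge\frac{11}{24}(1\wedge z)$. Restricting the integral to $(0,u_0)$ therefore gives $E|(f,Z)|\ge11I/(24\pi)$.

We claim that $n\rho_n(f)\le2I$. If $u_0=\infty$, take $f_1=f$. Otherwise $1=\chi(u_0)\le u_0I$, because $1-\cos z\le|z|\wedge z^2$. Take $f_1=f\,1_{\{|f|>1/u_0\}}$. Then $n(|f_1|,\xi_t)\le I$ and $n(f_2^2,\xi_t)\le I/u_0\le I^2$, which proves the claim. Hence
$$\frac{E|(f,Z)|}{M_t}\ge\frac{11}{96\pi\Lambda}\,\rho_n(f)\ge\frac{\rho_{M_t}(f)}{28\Lambda}.$$
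Integration over $y$ completes the proof. ∎

**Lemma 6.** *As $n\to\infty$, $r_t(n)$ decreases to $0$, and $\sqrt n\,r_t(n)$ increases to $\int\sigma_t(y)dy$.*

*Proof.* For $f\in L^1(\xi_t)$, truncation shows that $\rho_n(f)\downarrow0$. Since $\rho_n(\bar g^y)\le2p_t(y)$, dominated convergence gives the first claim.

Next, $\sqrt n\rho_n(f)$ is nondecreasing and at most $(f^2,\xi_t)^{1/2}$. Suppose its limit is finite. Nearly optimal decompositions then have $f_1\to0$ in $L^1(\xi_t)$, so $f_2\to f$ in measure. By Fatou's lemma, the limit is at least $(f^2,\xi_t)^{1/2}$. Monotone convergence gives the second claim. ∎

**Proof of Theorem 1.** The expansion in (a) follows from (12), Theorem 2 and Lemma 5. Part (b) follows from Lemmas 5 and 6. These lemmas also give $\liminf\sqrt M\,b_t(M)>0$ unless $\sigma_t=0$ almost everywhere, which proves the ratio limit in (a).

For (c), we may take $u\le2$, since $\Delta_t^M$ and $b_t(\mathbf M)$ lie in $[0,2]$. Let $F=(\Phi,z_{a^*})$, so that $\|F\|\le2N$. Combining (12), Lemma 4(i) and Lemma 3 gives, for every deterministic schedule,
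$$P\big(|\Delta_t^M-b_t(\mathbf M)|>u\big)\le Ce^{-cMu^2}.\tag{15}$$
The Borel–Cantelli lemma gives $\Delta_t^M\to0$ a.s.

For (d), take $\kappa=1$ and fix $\epsilon>0$. We need two estimates.

First, let $T_k$ be linear operators on $L^1(\mathbb R^d)$, of norm at most 2, that tend strongly to zero. By dominated convergence, $D(T_kF)\to0$. For any fixed $k$ with $D(T_kF)\le\epsilon^2/2$, Lemma 3 gives
$$P\big(\big|\|T_kS^M\|-E\|T_kS^M\|\big|>\epsilon\ell_M\big)=O(M^{-2}).\tag{16}$$

Second, we use Cramér's theorem [19, Ch. VIII]. Consider a sum of $M$ centered i.i.d. variables with variance $V>0$ and a moment generating function that is finite near zero. The probability that it exceeds $z\sqrt{MV}$ is asymptotic to the standard Gaussian tail at $z$, provided $0\le z=o(M^{1/6})$. For bounded $h$, the variable $M\int hS^Mdy=(f_h,Z^M)$ is such a sum, and (14) gives $V=V(f_h)$. Thus, for fixed $x>0$,
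$$P\Big(\int hS^Mdy>x\ell_M\Big)=M^{-x^2/V(f_h)+o(1)}.\tag{17}$$
If $V(f_h)=0$, this probability is zero.

*Upper bound.* Let $P_k$ average a function over the dyadic cubes of side $2^{-k}$ in $[-k,k)^d$, and set it to zero elsewhere. Then $T_k=\mathrm{Id}-P_k$ tends strongly to zero. Fix $k$ so that (16) holds. By the triangle inequality,
$$\big|\|S^M\|-b_t(M)\big|\le\|P_kS^M\|+E\|P_kS^M\|+\big|\|T_kS^M\|-E\|T_kS^M\|\big|.$$
The norm $\|P_kS^M\|$ is the maximum of $\int hS^Mdy$ over a fixed finite set of functions with $\|h\|_\infty\le1$. Its mean is therefore $O(M^{-1/2})$. By (17), the probabilities that it exceeds $(v_t+\epsilon)\ell_M$ are summable. With (12), (16) and Theorem 2, we obtain
$$\sum_MP\big(|\Delta_t^M-b_t(M)|>(v_t+4\epsilon)\ell_M\big)<\infty.$$
The first Borel–Cantelli lemma gives the upper bound, whatever the dependence between runs.

*Lower bound.* Assume ($\mathfrak V$). We may suppose $0<\epsilon<v_t$. Let $B_k=\{y:|y|\le k,\ \sigma_t(y)\le k\}$, and now let $T_k$ be multiplication by the indicator of the complement of $B_k$. By ($\mathfrak V$), $T_k$ tends strongly to zero.

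Choose $h$ with $\|h\|_\infty\le1$ and $V(f_h)>(v_t-\epsilon)^2$. By dominated convergence, this inequality also holds for $h1_{B_k}$ when $k$ is large. Fix such a $k$ for which (16) holds too. By (14),
$$E\|1_{B_k}S^M\|\le\sqrt{\Lambda_t/M}\int_{B_k}\sigma_t(y)\,dy=O(M^{-1/2}).$$
The $L^1$ norm is additive over disjoint sets, so
$$\|S^M\|-b_t(M)\ge\int_{B_k}hS^Mdy-O(M^{-1/2})-\big|\|T_kS^M\|-E\|T_kS^M\|\big|.$$
By (17), the integral exceeds $(v_t-\epsilon)\ell_M$ with probability at least $1/M$ for large $M$. Using (12), (16) and Theorem 2 again,
$$P\big(\Delta_t^M-b_t(M)>(v_t-4\epsilon)\ell_M\big)\ge M^{-1}-O(M^{-2}).$$
For independent runs, the second Borel–Cantelli lemma applies. Letting $\epsilon\downarrow0$ completes the proof. ∎

**Proof of Corollary 1.** If $\int\sigma_t\,dy=\infty$, both sides of the limit formula are infinite, by Theorem 1(a)–(b), Lemma 6 and (3). Otherwise, the scalar central limit theorem and (14) give $\sqrt M\,E|S^M(y)|\to\sqrt{2V(\bar g^y)/\pi}$ for almost every $y$. These functions are dominated by $\sqrt{\Lambda_t}\,\sigma_t$. Integrate and apply Theorem 1(a). In this case $b_t(M)=o(\ell_M)$ and ($\mathfrak V$) holds, so Theorem 1(d) gives the last claim. ∎

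## Appendix B. Proof of Theorem 3

Lemma 6 gives $\kappa^{-1/2}r_t(M)\le r_t(M_t)\le r_t(M)$. The bounds on $b_t(\mathbf M)$ then follow from Lemma 5.

Fix a deterministic schedule $\mathbf m$. Run the adaptive filter until its rule first requests a sample size different from the one in $\mathbf m$, and impose $\mathbf m$ from that step on. The result is a BPF with schedule $\mathbf m$, and it coincides with the adaptive filter on $\{\mathbf M=\mathbf m\}$. There are at most $(\kappa M)^t$ schedules, so (15) gives
$$P\big(|\Delta_t^M-b_t(\mathbf M)|>u\big)\le C(\kappa M)^te^{-cMu^2}.$$
This is summable in $M$ when $u$ is a sufficiently large multiple of $\ell_M$. The Borel–Cantelli lemma completes the proof. ∎

## Appendix C. Proof of Corollary 2

By Theorem 1, it suffices to estimate $r_t(M)$.

For the upper bound, note that
$$\rho_M(\bar g^y)\le2p_t(y)\wedge\sqrt{\|g_t\|_\infty\,p_t(y)/M}.$$
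By the Cauchy–Schwarz inequality, the integral of $\sqrt{p_t}$ over $\{2^{j-1}<|y|\le2^j\}$ is at most $C2^{j(d-\alpha)/2}$. Its integral over the unit ball is finite. Hence, for every $J\ge1$,
$$r_t(M)\le CM^{-1/2}\sum_{j=0}^J2^{j(d-\alpha)/2}+C2^{-J\alpha}.$$
Taking $2^J\asymp M^{1/(\alpha+d)}$ gives $r_t(M)=O(e_\alpha(M))$.

For the lower bound, the Gaussian noise ensures that $p_t(y)\to0$ as $|y|\to\infty$. So there is $R_0\ge1$ such that, for $|y|\ge R_0$, we have $\bar g^y\ge c$ on the unit ball centered at $y$. This ball has $\xi_t$-measure $q(y)\asymp|y|^{-d-\alpha}$. Integrating any decomposition $\bar g^y=f_1+f_2$ over the ball gives
$$c\,q(y)\le(|f_1|,\xi_t)+\sqrt{q(y)\,(f_2^2,\xi_t)}.$$
Therefore $\rho_M(\bar g^y)\ge c\,\big(q(y)\wedge\sqrt{q(y)/M}\big)$. For $R_0\le|y|\le M^{1/(\alpha+d)}$ we have $q(y)\ge c/M$. Hence, for large $M$,
$$r_t(M)\ge cM^{-1/2}\int_{R_0}^{M^{1/(\alpha+d)}}R^{(d-\alpha)/2-1}\,dR\ge c\,e_\alpha(M).$$
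Finally, if $\alpha\le d$ then $\ell_M=o(e_\alpha(M))$, and Theorem 1(d) gives $\Delta_t^M/b_t(M)\to1$ a.s. ∎
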